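\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\QED}{\hfill\IEEEQEDopen}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Square-Root Regret with Partially Observed Loads and Rare Full Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization under the two feedback models that Lesage-Landry and Taylor introduced for setpoint tracking with $N$ flexible loads. The losses are arbitrary convex functions with values in $[0,B]$. Under partial bandit feedback, where $m$ loads are seen only in aggregate, we lower the regret from $O(T^{3/4})$ to $\tilde O((Bm^{3/2}+GD)\sqrt T)$. Here $GD\sqrt T$ is the regret of gradient descent on the observed loads, whose number does not appear. Under Bernoulli feedback, where the loss is revealed with probability $q$, we obtain regret $\tilde O(BN\sqrt T+BN/q)$. About $\sqrt T$ rounds of full feedback therefore reduce the best known rate for convex bandits, $N^{3/2}\sqrt T$, to the rate for linear bandits. With a matching lower bound, this determines the minimax regret on the cube up to a logarithmic factor for all $q\ge T^{-1/2}$. We also show that the exponent in this threshold is optimal.
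\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{emand} response lets an aggregator follow a power setpoint by adjusting many flexible loads. The loads react in ways that are uncertain and change over time, so the aggregator has to learn while it dispatches. Online convex optimization (OCO) models this task without statistical assumptions.

Metering every load in every round is costly, whereas the total response is easy to measure. Lesage-Landry and Taylor~\cite{LT} proposed two compromises. In \emph{partial bandit feedback}, some of the loads are metered in all rounds. In \emph{Bernoulli feedback}, all of the loads are metered in a random subset of the rounds.

We ask how much these measurements are worth. In the first model, we show that the metered loads add no more than their full information regret, up to a logarithmic factor. In the second, we show that the two kinds of rounds together give a rate that neither kind can give alone.

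\subsection{Related work}
For partial bandit feedback, \cite[Theorem 2]{LT} gives regret $O(T^{3/4})$ over $T$ rounds. For Bernoulli feedback, \cite[Theorem 3]{LT} gives $O(\sqrt T)$ when the probability $p=1-q$ of a bandit round is $O(T^{-1/3})$, so that almost every round must be fully observed. Both results use the gradient estimator of~\cite{FKM}.

Bandit OCO has advanced since then. In dimension $N$, regret $\tilde O(\mathrm{poly}(N)\sqrt T)$ is attained by the kernel method of~\cite{BEL}. The factor was reduced to $N^{5/2}$ in~\cite{Lat} and to $N^{3/2}$ by Bakhtiari et al.~\cite{BJLR}. For linear losses, the optimal factor is $N$~\cite{DHK,BCK}. Rajaraman and Han~\cite{RH} proved that convex losses require $N^{4/3}$, and Nguyen and Do~\cite{ND} extended that bound to losses of small range.

A player who uses only the fully observed rounds faces label efficient prediction~\cite{CLS}, where the regret scales as $\sqrt{T/q}$. Extra observations have also been studied for finitely many arms~\cite{SBCA} and, as comparison probes, for full information OCO~\cite{DGLR}. Oracles that return one block of the gradient appear in offline optimization~\cite{Gla}. To our knowledge, the best $\sqrt T$ bounds available for the models of~\cite{LT} come from discarding one kind of feedback. They are listed in Table~\ref{tab}.

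\begin{table}[!t]
\renewcommand{\arraystretch}{1.4}
\caption{Regret for convex losses in $[0,1]$, up to logarithmic factors}
\label{tab}
\centering
\begin{tabular}{l l l l}
\hline
Feedback type & Reference~\cite{LT} & From~\cite{BJLR} or~\cite{CLS} & This work\\
\hline
Partial bandit & $O(T^{3/4})$ & $N^{3/2}\sqrt T$ & $(m^{3/2}+GD)\sqrt T$\\
Bernoulli, $T^{-1/2}\le q\le\frac12$ & $O(T^{3/4})$ & $\min\{N^{3/2},\sqrt{N/q}\}\sqrt T$ & $\min\{N,\sqrt{N/q}\}\sqrt T$\\
\hline
\end{tabular}
\end{table}

We borrow several tools. Our partial bandit algorithm runs exponential weights on optimistic loss estimates, as in~\cite{BEL}. It also uses Gaussian exploration~\cite{LG,BJLR}, random linear tilts in the spirit of stochastic localization~\cite{Eld}, outlier removal~\cite{DV}, and a bonus for rarely updated base learners~\cite{ALNS,FGMZ}. Our Bernoulli algorithm starts from continuous exponential weights for linear bandits~\cite{HK}, with a truncation like that of~\cite{IHSY}, and adds a doubly robust correction~\cite{DLL}.

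\subsection{Contributions}
We strengthen Theorems 2 and 3 of~\cite{LT}. Specifically:
\begin{itemize}
\item We bound the partial bandit regret by the sum of a bandit term for the hidden loads and a full information term for the observed loads (Section~\ref{sec:partial});
\item We prove regret $\tilde O(N\sqrt T)$ under Bernoulli feedback for every $q\ge T^{-1/2}$, a gain of up to $\sqrt N$ over the known bounds (Section~\ref{sec:bern});
\item We determine the minimax regret on the cube in this range of $q$, and show that the range cannot be extended to $q\ge T^{-1/2-\varepsilon}$ for any $\varepsilon>0$ (Section~\ref{sec:lower}).
\end{itemize}

\section{Background}
This section fixes the notation and recalls two standard tools.

\subsection{Online convex optimization}
Let $\KK\subset\R^N$ be a convex body, i.e., a compact convex set with nonempty interior, and let $T\ge2$. Convex losses $F_1,\dots,F_T:\KK\to[0,B]$ are fixed in advance and hidden from the player. In round $t$, the player picks $\mu_t\in\KK$ and then receives feedback. The regret is
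\[
R_T=\sum_{t=1}^TF_t(\mu_t)-\inf_{\mu\in\KK}\sum_{t=1}^TF_t(\mu).
\]
We write $\E_t$ for the expectation given the rounds before $t$, and $\E_\pi$ for the integral against a distribution $\pi$. The norm is Euclidean and $\mathbb B^d$ is the unit ball of $\R^d$. The symbols $c$ and $C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides logarithmic factors. Algorithms and proofs are written for $B=1$. The general case follows by dividing the losses by $B$.

\subsection{Exponential weights and log-concavity}
Given a distribution $\pi_1$, a step size $\eta>0$ and bounded loss estimates $\hat F_t$, exponential weights sets $\pi_{t+1}\propto\pi_t\ee^{-\eta\hat F_t}$.

\begin{lemma}[Exponential weights]\label{lem:ew}
For every set $A$ with $\pi_1(A)>0$,
\[
\sum_{t=1}^T-\frac1\eta\ln\E_{\pi_t}\ee^{-\eta\hat F_t}\le\frac1\eta\ln\frac1{\pi_1(A)}+\sum_{t=1}^T\E_{\pi_1}[\hat F_t\mid A].
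\]
If $\eta\hat F_t\ge-1$, the $t$th term on the left is at least $\E_{\pi_t}\hat F_t-\eta\E_{\pi_t}\hat F_t^2$.
\end{lemma}
Indeed, the left side telescopes to $-\eta^{-1}\ln\E_{\pi_1}\ee^{-\eta\sum_t\hat F_t}$. Restricting the integral to $A$ and applying Jensen's inequality gives the first claim. The second follows from $\ee^{-s}\le1-s+s^2$ for $s\ge-1$.

Affine images of log-concave random vectors are log-concave. We use the following facts from~\cite[Section 5]{LV}.

\begin{lemma}[Log-concave variables]\label{lem:lc}
Let $\xi$ be a real log-concave random variable with mean zero and standard deviation $s>0$. Then $r\mapsto\Pr(\xi>r)$ is log-concave, $\Pr(\xi>0)\ge1/\ee$, and $\Pr(|\xi|>rs)\le\ee^{1-r}$ for $r\ge0$.
\end{lemma}
The tail bound gives $\E|\xi|^j\le\ee\,j!\,s^j$. Summing the exponential series, we get
\begin{equation}\label{eq:mgf}
\ln\E\,\ee^{\xi}\le6s^2\qquad\text{if }s\le1/2.
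\end{equation}

\section{Setpoint tracking model}\label{sec:model}
In the model of~\cite{LT}, the decision $\mu\in[-1,1]^N$ lists the adjustments requested from the loads. The loss is
\begin{equation}\label{eq:track}
F_t(\mu)=(s_t-\mathbf c_t\Tr\mu)^2+\lambda\norm{\mu}_1,
\end{equation}
where $s_t$ is the setpoint, $\mathbf c_t$ holds the unknown responses, and $\lambda\ge0$ promotes sparsity. Suppose that $|c_t(i)|\le\bar c$ for all loads $i$ and that $|s_t|\le N\bar c$. Then we can take $B=4N^2\bar c^2+\lambda N$, and each entry of the subgradient
\begin{equation}\label{eq:sub}
-2(s_t-\mathbf c_t\Tr\mu)\mathbf c_t+\lambda\,\mathrm{sign}(\mu)
\end{equation}
is at most $B/N$ in absolute value.

The aggregator always sees $s_t$ and $\mathbf c_t\Tr\mu_t$, and hence $F_t(\mu_t)$. Metering load $i$ reveals entry $i$ of~\eqref{eq:sub}. Metering all loads reveals the function $F_t$. Like those of~\cite{LT}, our theorems concern general convex losses and include~\eqref{eq:track} as a special case.

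\section{Limited feedback}
We treat the two models in turn. For each, we give an algorithm, a regret bound and its consequence for setpoint tracking.

\subsection{Partial bandit feedback}\label{sec:partial}
Let $n$ loads be observed and $m=N-n\ge1$ be hidden. The decision set is $\KK=\XX\times\YY$, where $\XX\subset\R^m$, and $\YY\subset\R^n$ has diameter at most $D>0$. After playing $\mu_t=(x_t,y_t)$, the player sees $F_t(\mu_t)$ and a partial subgradient $g_t\in\R^n$:
\begin{equation}\label{eq:pg}
F_t(x_t,y)\ge F_t(x_t,y_t)+g_t\Tr(y-y_t)\quad\text{for all }y\in\YY,\qquad\norm{g_t}\le G.
\end{equation}
Here $G>0$ is known, and $g_t$ is a measurable function of $\mu_t$ that is fixed together with $F_t$. No Lipschitz condition in $x$ is needed. By John's theorem, we may therefore change coordinates so that $\mathbb B^m\subseteq\XX\subseteq m\mathbb B^m$. Set
\[
\Lambda=\ln(2mT),\quad\epsilon=\frac1{2mT},\quad\rho=4\sqrt{m\Lambda},\quad\sigma^2=\frac1{32\rho^2\Lambda},\quad V=21000(\rho^4+GD).
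\]
The \emph{corners} of $z\in\R^m$ are the points of $z+\{-\epsilon,\epsilon\}^m$. Let $\ZZ$ be the set of points of $\epsilon\mathbb Z^m$ whose corners all lie in $\inter\XX$.

Partial Bandit Exponential Weights (\texttt{PBEW}) keeps a distribution $\pi_t$ on $\ZZ$. For each $z\in\ZZ$, it also keeps a gradient descent iterate $Y_t(z)\in\YY$. The following \emph{exploration step} lets one observation update many of these iterates at once.

The input of the step is a positive probability vector $\nu$ on finitely many points $(x^k,y^k)\in(\inter\XX)\times\YY$. Let $a$ and $\Sigma$ be the mean and covariance of $x^k$ under $\nu$, and let $v_k=\Sigma^{-1/2}(x^k-a)$. We require the input to be \emph{outlier-free}, meaning that $\Sigma$ is invertible and $1+\norm{v_k}^2\le\rho^2$ for all $k$. Let $\clip$ be the projection of $\R$ onto $[-\frac12,\frac12]$, and define the following functions of $u\in\R^m$:
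\begin{align*}
e_k&=u\Tr v_k-\clip(u\Tr v_k),&\norm{e}_\nu&=\Big(\sum_k\nu_ke_k^2\Big)^{1/2},\\
w_k&=1+\clip(u\Tr v_k)+\sum_j\nu_je_j(1+v_j\Tr v_k),&\omega&=(1-4\rho\norm{e}_\nu)_+,\qquad\theta_k=\omega w_k.
\end{align*}
Thus $w_k$ is the tilt $1+u\Tr v_k$, modified so that it is positive whenever $\omega>0$.

The step draws $u\sim\mathrm N(0,\sigma^2I)$. If $\omega=0$, it plays any fixed point and sets all $\ell_k=0$. Otherwise it plays
\begin{equation}\label{eq:play}
(x,y)=\sum_k\nu_kw_k\,(x^k,y^k),
\end{equation}
observes the value $F(x,y)$ and the partial subgradient $g$, and computes
\begin{gather}
d_k=g\Tr(y^k-y),\qquad\zeta=\sum_j\nu_jd_j\nabla w_j,\nonumber\\
\ell_k=F(x,y)\Big[(m+1)\theta_k+\Big(\frac{\theta_ku}{\sigma^2}-\nabla\theta_k\Big)\Tr(v_k-u)\Big]+\theta_k\big[d_k-\zeta\Tr(v_k-u)\big].\label{eq:ell}
\end{gather}
The gradients are taken in $u$ and exist almost surely. The output is the list of pairs $(\ell_k,\theta_k)$.

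Outlier-free inputs come from the next lemma, a regularized form of outlier removal~\cite{DV}.

\begin{lemma}[Grouping]\label{lem:group}
For every distribution $\nu$ on $\ZZ$, there is a subset $S$ of its support with $\nu(S)\ge1/2$ and the following property. The law of a uniformly random corner of $z\sim\nu(\cdot\mid S)$ is outlier-free.
\end{lemma}

Figure~\ref{alg:partial} states the complete algorithm.

\begin{figure}[!t]
\fbox{\begin{minipage}{0.94\columnwidth}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\eta=\sqrt{m/(VT)}$, $\gamma=2\eta\Lambda V$, $\eta'=D/(2G\sqrt{\Lambda T})$, $\beta=2\eta'G^2$.
\STATE \textbf{Initialization:} Let $\pi_1$ be uniform on $\ZZ$ and let each $Y_1(z)\in\YY$ be arbitrary.
\FOR{$t=1,2,\dots,T$}
\STATE Start with all of $\ZZ$ ungrouped. While the ungrouped points have $\pi_t$-mass at least $2\gamma$, form a group by applying Lemma~\ref{lem:group} to $\pi_t$ conditioned on them. Call the groups $S_1,S_2,\dots$ and let $P_j=\pi_t(S_j)$.
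\STATE Select $j_t=j$ with probability $P_j$. With the remaining probability, set $j_t=0$ and play any fixed point.
\STATE If $j_t\ne0$, run the exploration step on the points $(z',Y_t(z))$, where $z\sim\pi_t(\cdot\mid S_{j_t})$ and $z'$ is a uniformly random corner of $z$. Let $\bar\ell(z)$ and $\bar\theta(z)$ be the averages of the outputs over the corners of $z$.
\STATE For every $j$ and $z\in S_j$, set
\[
\hat F_t(z)=\frac{\mathbf 1\{j_t=j\}\,\bar\ell(z)-\beta}{P_j},\qquad\hat g_t(z)=\frac{\mathbf 1\{j_t=j\}\,\bar\theta(z)}{P_j}\,g_t.
\]
For ungrouped $z$, set both to zero.
\STATE Set $\pi_{t+1}\propto\pi_t\ee^{-\eta\hat F_t}$. Let $Y_{t+1}(z)$ be the projection of $Y_t(z)-\eta'\hat g_t(z)$ onto $\YY$.
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{The \texttt{PBEW} algorithm for partial bandit feedback}
\label{alg:partial}
\end{figure}

\begin{theorem}[Regret bound for \texttt{PBEW}]\label{thm:partial}
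Let the losses $F_t:\XX\times\YY\to[0,B]$ be convex, and let the feedback satisfy~\eqref{eq:pg}. Then, for every $n$,
\[
\E[R_T(\texttt{PBEW})]\le C\Big(Bm^{3/2}\ln^2(2mT)+GD\sqrt{\ln(2mT)}\Big)\sqrt T.
\]
\end{theorem}
Appendix~\ref{app:partial} proves Lemma~\ref{lem:group} and Theorem~\ref{thm:partial}.

The losses may couple the two blocks in any convex way, yet no power of $m$ multiplies $GD$. For $n=0$, the rate is the known one of~\cite{BJLR}, where it is obtained with high probability and in polynomial time. \texttt{PBEW} stores $(mT)^{O(m)}$ iterates, so it is polynomial only for fixed $m$.

For the tracking loss~\eqref{eq:track}, we have $G=B\sqrt n/N$ and $D=2\sqrt n$. Hence $GD\le2B$, and the regret is $\tilde O(Bm^{3/2}\sqrt T)$ however many loads are metered.

\subsection{Bernoulli feedback}\label{sec:bern}
Let $\KK$ be any convex body. Let $Q_1,\dots,Q_T$ be independent $\mathrm{Bernoulli}(q)$ variables, where $q>0$ is known. The player sees the function $F_t$ if $Q_t=1$, and only the number $F_t(\mu_t)$ otherwise. In~\cite{LT}, the variables $Q_t$ are known at the start. Our algorithm does not need this, and our lower bounds allow it.

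Bernoulli Exponential Weights (\texttt{BerEW}) appears in Figure~\ref{alg:bern}. It estimates the linear part of the loss from the value seen in each round. Full feedback is used only for the remainder, which must be weighted by $1/q$.

The main observation is that the variance of this remainder is controlled by the Jensen gap $\E_{\pi_t}F_t-F_t(a_t)$, where $a_t$ is the mean of $\pi_t$. By playing $a_t$ half of the time, the player saves half of that gap. The saving pays for the variance as soon as $\eta$ is a small multiple of $q$.

\begin{figure}[!t]
\fbox{\begin{minipage}{0.94\columnwidth}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\eta=\min\big\{\frac17\sqrt{(\ln T)/T},\ q/1100\big\}$.
\STATE \textbf{Initialization:} Let $\pi_1$ be the uniform density on $\KK$.
\FOR{$t=1,2,\dots,T$}
\STATE Let $a_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$, and define
\[
v_t(\mu)=\Sigma_t^{-1/2}(\mu-a_t),\qquad\tilde v_t(\mu)=v_t(\mu)\,\mathbf 1\{\norm{v_t(\mu)}\le1/(16\eta)\}.
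\]
\STATE With probability $1/2$, play $\mu_t=a_t$. Otherwise, play $\mu_t\sim\pi_t$.
\STATE Set $\hat h_t=2F_t(\mu_t)\tilde v_t(\mu_t)$. If $Q_t=1$, also compute $h_t=\E_{\pi_t}[F_t\tilde v_t]$.
\STATE Set $\pi_{t+1}\propto\pi_t\ee^{-\eta\hat F_t}$, where
\[
\hat F_t(\mu)=\hat h_t\Tr v_t(\mu)+\frac{Q_t}q\big(F_t(\mu)-h_t\Tr v_t(\mu)\big).
\]
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{The \texttt{BerEW} algorithm for Bernoulli feedback}
\label{alg:bern}
\end{figure}

\begin{theorem}[Regret bound for \texttt{BerEW}]\label{thm:bern}
For every convex body $\KK\subset\R^N$, all convex losses $F_t:\KK\to[0,B]$ and every $q\in(0,1]$,
\[
\E[R_T(\texttt{BerEW})]\le14BN\sqrt{T\ln T}+\frac{1100BN\ln T}q+B.
\]
\end{theorem}
Appendix~\ref{app:bern} contains the proof. Each $\hat F_t$ is convex, so each $\pi_t$ is log-concave. The computations are therefore standard log-concave sampling and averaging problems~\cite{LV}. We analyze the algorithm with exact integrals.

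For setpoint tracking, the bound is $O(BN\sqrt{T\ln T})$ once $q\ge\sqrt{(\ln T)/T}$. The aggregator then polls the loads about $\sqrt{T\ln T}$ times, against $T-O(T^{2/3})$ times in~\cite[Theorem 3]{LT}.

The proofs of Theorems~\ref{thm:partial} and~\ref{thm:bern} fix a comparator $\mu^*$ and condition on the past. They therefore also bound $\E\sum_t(F_t(\mu_t)-F_t(\mu^*))$ for each fixed $\mu^*$ when $F_t$ depends on earlier decisions, as it does under the mean regularizer of~\cite{LT}.

\section{Lower bounds}\label{sec:lower}
The bounds in this section are for the class of convex losses, not for the special form~\eqref{eq:track}. We begin with the decision set of Section~\ref{sec:model}.

\begin{theorem}[Lower bound for Bernoulli feedback]\label{thm:lower}
Let $\KK=[-1,1]^N$, $q\ge1/T$ and $B,L>0$. For every algorithm, there are affine $L$-Lipschitz losses with values in $[0,B]$ such that $\E[R_T]\ge c\mathcal M$, where
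\[
\mathcal M=\min\Big\{BT,\ BN\sqrt T,\ \min\{B,L\}\sqrt{NT/q}\Big\}.
\]
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor}
Let $q\ge T^{-1/2}$. The minimax expected regret for convex $L$-Lipschitz losses $F_t:[-1,1]^N\to[0,B]$ under Bernoulli feedback lies between $c\mathcal M$ and $C\mathcal M\ln T$.
\end{corollary}
Both are proved in Appendix~\ref{app:lower}. In this range of $q$, affine losses are thus the hardest convex losses, up to a logarithm. This is no longer so when full feedback is much rarer.

\begin{theorem}[Necessity of the threshold]\label{thm:thresh}
Let $N=2d\ge8$, $\KK=\mathbb B^d\times[-3,3]^d$, $T\ge CN^{11}$ and $0\le q\le cN^{-6}T^{-1/2}$. For every algorithm, there are convex losses with values in $[0,B]$ such that
\[
\E[R_T]\ge cBN^{4/3}\sqrt{T/\ln T}.
\]
\end{theorem}
Appendix~\ref{app:thresh} derives this from the bandit lower bound of~\cite{ND}. Taking $T$ to be a large power of $N$ shows that regret $\tilde O(BN\sqrt T)$ on all convex bodies is impossible at $q=T^{-1/2-\varepsilon}$, for any fixed $\varepsilon>0$.

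Losses that depend on only one block give lower bounds for partial bandit feedback. If $\YY=[-1,1]^n$, $G\le B$ and $T\ge n$, then Theorem~\ref{thm:lower} with $q=1$ gives $cGD\sqrt T$. Theorem~\ref{thm:thresh} with $q=0$, applied to $\XX$, gives $cBm^{4/3}\sqrt{T/\ln T}$. In these cases, Theorem~\ref{thm:partial} is tight up to logarithms and a factor $m^{1/6}$ in its first term. That factor is the gap between~\cite{RH} and~\cite{BJLR} for pure bandit feedback, and we do not close it.

\section{Conclusion}
We have sharpened the guarantees for both intermediate feedback models of~\cite{LT}. With partial bandit feedback, the price of bandit information is paid only for the hidden loads. With Bernoulli feedback, about $\sqrt T$ complete readings give the minimax rate of linear losses. We have not determined the exact regret for $q<T^{-1/2}$, nor whether Theorem~\ref{thm:partial} can be attained in time polynomial in $m$.

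\appendix

\subsection{Proof of Theorem~\ref{thm:partial}}\label{app:partial}
We prove the grouping lemma, then analyze one exploration step, and finally sum over the rounds. Note that $\Lambda\ge1$.

\emph{Proof of Lemma~\ref{lem:group}.} For a subset $S$ of the support of $\nu$, let $a_S$ be the mean of $\nu(\cdot\mid S)$ and let
\[
M_S=\epsilon^2I+\sum_{z\in S}\nu(z)(z-a_S)(z-a_S)\Tr.
\]
Since $\ZZ\subset m\mathbb B^m$, we have $\epsilon^2I\preceq M_S\preceq(\epsilon^2+m^2)I$. Start with the whole support. As long as some $z\in S$ satisfies $(z-a_S)\Tr M_S^{-1}(z-a_S)>8m\Lambda$, remove it. Recentering can only reduce a second moment matrix, so
\[
M_{S\setminus\{z\}}\preceq M_S-\nu(z)(z-a_S)(z-a_S)\Tr.
\]
Each removal thus lowers $\ln\det M_S$ by at least $8m\Lambda\nu(z)$. The total decrease is at most $m\ln(1+m^2/\epsilon^2)\le4m\Lambda$, so the removed mass is at most $1/2$.

For the final $S$, a random corner has mean $a_S$ and covariance $\Sigma\succeq M_S\succeq\epsilon^2I$. Hence every corner $z'$ satisfies $\norm{\Sigma^{-1/2}(z'-a_S)}\le\sqrt{8m\Lambda}+\sqrt m$. Finally, $1+(\sqrt8+1)^2m\Lambda\le\rho^2$. \QED

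\begin{lemma}[Exploration step]\label{lem:explore}
Let $F:\KK\to[0,1]$ be convex, with feedback as in~\eqref{eq:pg}. On an outlier-free input, the exploration step plays a point $\mu\in\KK$, and its output satisfies:
\begin{enumerate}
\item[(a)] $\E[\ell_k+\theta_kg\Tr(y^*-y^k)]\le F(x^k,y^*)$ for all $k$ and all $y^*\in\YY$;
\item[(b)] $\E F(\mu)\le\E\sum_k\nu_k\ell_k+1/T$;
\item[(c)] $0\le\theta_k\le2$, $|\ell_k|\le\Lambda V$ and $\E\sum_k\nu_k\ell_k^2\le V$.
\end{enumerate}
\end{lemma}

\emph{Proof.} We first record properties of the weights. From $\sum_k\nu_kv_k=0$ and $\sum_k\nu_kv_kv_k\Tr=I$, we get
\begin{equation}\label{eq:mom}
\sum_k\nu_kw_k=1+\sum_k\nu_ku\Tr v_k=1,\qquad\sum_k\nu_kw_kv_k=\sum_k\nu_k(u\Tr v_k)v_k=u.
\end{equation}
We also have $\sum_j\nu_j(1+v_j\Tr v_k)^2=1+\norm{v_k}^2\le\rho^2$ and $\norm{e(u)-e(u')}_\nu\le\norm{u-u'}$. By the Cauchy--Schwarz inequality, the last term in the definition of $w_k$ is at most $\rho\norm{e}_\nu$ in absolute value, and $w_k$ is $2\rho$-Lipschitz. Likewise, $\omega$ is $4\rho$-Lipschitz. On the open set $\Omega=\{\omega>0\}$, it follows that
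\begin{equation}\label{eq:bds}
\tfrac14\le w_k\le\tfrac74,\qquad\norm u\le\tfrac12+\norm e_\nu\le1,\qquad\norm{v_k-u}\le2\rho,\qquad\norm{\nabla\theta_k}\le9\rho.
\end{equation}
In particular, $0\le\theta_k\le2$. Because $\omega$ is even and $w_k-1$ is odd, $\E\theta_k=\E\omega\le1$.

For $u\in\Omega$, the point~\eqref{eq:play} is a convex combination of the input points. It is therefore feasible, and $x=a+\Sigma^{1/2}u\in\inter\XX$. Let $H(u)$ be the loss at this point. Since $w_k\ge1/4$, the point stays in a compact subset of the relative interior of the convex hull of the input. Hence $H$ is Lipschitz on $\Omega$.

\emph{A lower bound on the loss.} Fix $u\in\Omega$ at which $H$ and all $w_k$ are differentiable. Let $(x,y)$, $g$, $d_k$ and $\zeta$ take their values at $u$. The function $x'\mapsto\inf_{y'\in\YY}[F(x',y')-g\Tr y']$ is finite and convex, so it has a subgradient $\tilde g$ at the interior point $x$. By~\eqref{eq:pg}, the infimum at $x$ is attained at $y$. Thus
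\begin{equation}\label{eq:joint}
F(x',y')\ge H(u)+\tilde g\Tr(x'-x)+g\Tr(y'-y)\qquad\text{for all }(x',y')\in\KK.
\end{equation}
Applied to the point played at $u'\in\Omega$, this reads
\[
H(u')\ge H(u)+\tilde g\Tr\Sigma^{1/2}(u'-u)+\sum_j\nu_jw_j(u')d_j,
\]
with equality at $u'=u$. Hence $\nabla H(u)=\Sigma^{1/2}\tilde g+\zeta$. Since $x^k-x=\Sigma^{1/2}(v_k-u)$, inequality~\eqref{eq:joint} gives
\begin{equation}\label{eq:tan}
F(x^k,y^*)\ge U_k+g\Tr(y^*-y^k),\qquad U_k:=H+(\nabla H-\zeta)\Tr(v_k-u)+d_k.
\end{equation}
This holds for almost every $u\in\Omega$.

The vector field $\theta_k(u)(v_k-u)$ is Lipschitz and vanishes outside the bounded set $\Omega$. After extending $H$ to a Lipschitz function on $\R^m$, Gaussian integration by parts yields
\[
\E\big[\theta_k\nabla H\Tr(v_k-u)\big]=\E\Big[H\Big(m\theta_k+\Big(\frac{\theta_ku}{\sigma^2}-\nabla\theta_k\Big)\Tr(v_k-u)\Big)\Big].
\]
Comparing with~\eqref{eq:ell}, we obtain $\E\ell_k=\E[\theta_kU_k]$.

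\emph{Part (a).} Multiply~\eqref{eq:tan} by $\theta_k\ge0$ and take expectations. The claim follows from $\E\theta_k\le1$ and $F\ge0$.

\emph{Part (b).} By~\eqref{eq:play} and~\eqref{eq:mom}, $\sum_k\nu_kw_kd_k=0$ and $\sum_k\nu_k\theta_kU_k=\omega H$. Therefore
\[
\E F(\mu)-\E\sum_k\nu_k\ell_k=\E[(1-\omega)F(\mu)]\le4\rho\,\E\norm e_\nu.
\]
The variable $u\Tr v_k$ is a centered Gaussian with variance $s^2\le1/(32\Lambda)$. Shifting its density by $1/2$ gives $\E e_k^2\le s^2\ee^{-1/(8s^2)}\le\ee^{-4\Lambda}/(32\Lambda)$. Hence $4\rho\,\E\norm e_\nu\le\sqrt{8m}\,(2mT)^{-2}\le1/T$.

\emph{Part (c).} Let $u\in\Omega$. By~\eqref{eq:pg}, $d_k\le F(x,y^k)-F(x,y)\le1$. Together with $\sum_k\nu_kw_kd_k=0$, this gives $\sum_k\nu_kw_k|d_k|\le2$. Since $w_k\ge1/4$ and $|d_k|\le GD$,
\[
\sum_k\nu_k|d_k|\le8,\qquad\sum_k\nu_kd_k^2\le8GD,\qquad\norm\zeta\le16\rho.
\]
The middle bound is linear in $GD$, which is what makes the final regret additive. From~\eqref{eq:ell}, \eqref{eq:bds} and $2(m+1)\le\rho^2$,
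\[
|\ell_k|\le83\rho^2+2\sigma^{-2}|u\Tr(v_k-u)|+2|d_k|\le83\rho^2+128\rho^3\Lambda+2GD\le\Lambda V.
\]
Moreover, $\sum_k\nu_k(u\Tr(v_k-u))^2=\norm u^2+\norm u^4\le2\norm u^2$ on $\Omega$. Using $\E\norm u^2=m\sigma^2$ and $m/\sigma^2=2\rho^4$, we conclude that
\[
\E\sum_k\nu_k\ell_k^2\le3\big(83^2\rho^4+16\rho^4+32GD\big)\le V.
\]
This proves the lemma. \QED

\emph{Proof of Theorem~\ref{thm:partial}.} Each group takes at least half of the ungrouped mass. Hence $P_j\ge\gamma$. Since $\gamma\ge T^{-1/2}$, there are at most $\frac12\log_2T\le\Lambda$ groups. Also, $\beta=GD/\sqrt{\Lambda T}\le V$. By Lemma~\ref{lem:explore}(c) and Jensen's inequality over the corners, we have $\eta|\hat F_t|\le2\eta\Lambda V/\gamma=1$ and
\begin{equation}\label{eq:p1}
\eta\,\E_t\E_{\pi_t}\hat F_t^2\le\eta\sum_j\Big(2V+\frac{2\beta^2}{P_j}\Big)\le2\eta\Lambda V+\beta.
\end{equation}
The event $j_t=0$ has probability less than $2\gamma$. Lemma~\ref{lem:explore}(b) therefore gives
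\begin{equation}\label{eq:p2}
\E_tF_t(\mu_t)\le\E_t\E_{\pi_t}\hat F_t+\Lambda\beta+2\gamma+1/T.
\end{equation}

Fix $\mu^*=(x^*,y^*)\in\KK$, and let $z^*$ be a point of $\epsilon\mathbb Z^m$ nearest to $(1-1/T)x^*$. Each corner $z'$ of $z^*$ is within $\frac32\epsilon\sqrt m<1/T$ of $(1-1/T)x^*$. Thus $z'=(1-1/T)x^*+x'/T$ for some $x'\in\inter\XX$. It follows that $z^*\in\ZZ$ and $F_t(z',y^*)\le F_t(\mu^*)+1/T$. We claim that
\begin{equation}\label{eq:p3}
\E_t\Big[\hat F_t(z^*)+\hat g_t(z^*)\Tr(y^*-Y_t(z^*))+\frac{\eta'}2\norm{\hat g_t(z^*)}^2\Big]\le F_t(\mu^*)+\frac1T.
\end{equation}
If $z^*$ is ungrouped, the left side is zero. If $z^*\in S_j$, the last term has expectation at most $2\eta'G^2/P_j=\beta/P_j$. This is cancelled by the term $-\beta/P_j$ in $\hat F_t(z^*)$, and Lemma~\ref{lem:explore}(a) bounds what remains.

Projected gradient descent~\cite{Zin} satisfies, on every sample path,
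\[
\sum_t\hat g_t(z^*)\Tr(Y_t(z^*)-y^*)\le\frac{D^2}{2\eta'}+\frac{\eta'}2\sum_t\norm{\hat g_t(z^*)}^2.
\]
Summing~\eqref{eq:p3} thus gives $\E\sum_t\hat F_t(z^*)\le\sum_tF_t(\mu^*)+1+D^2/(2\eta')$.

Now apply Lemma~\ref{lem:ew} with $A=\{z^*\}$, noting that $\ln|\ZZ|\le m\ln(4m^2T+1)\le2m\Lambda$. With~\eqref{eq:p1} and~\eqref{eq:p2}, we obtain
\begin{align*}
\E\sum_t\big(F_t(\mu_t)-F_t(\mu^*)\big)&\le\frac{2m\Lambda}\eta+6\eta\Lambda VT+2\Lambda\beta T+\frac{D^2}{2\eta'}+2\\
&=8\Lambda\sqrt{mVT}+3GD\sqrt{\Lambda T}+2.
\end{align*}
The theorem follows from $\sqrt V\le C(m\Lambda+\sqrt{GD})$ and $\Lambda\sqrt{mGD}\le m\Lambda^{3/2}+GD\sqrt\Lambda$. \QED

\subsection{Proof of Theorem~\ref{thm:bern}}\label{app:bern}
We first compare the second moment of the nonlinear part of a loss with its mean.

\begin{lemma}[Variance and Jensen gap]\label{lem:gap}
Let $\pi$ be a log-concave density on $\KK$ with mean $a$ and covariance $\Sigma$, and let $v(\mu)=\Sigma^{-1/2}(\mu-a)$. Let $F:\KK\to[0,1]$ be convex. Using a subgradient at $a$, write $F=F(a)+g\Tr v+b$ with $b\ge0$. Then $J:=\E_\pi b=\E_\pi F-F(a)$ satisfies $\E_\pi b^2\le11J$.
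\end{lemma}

\emph{Proof.} If $g=0$, then $0\le b\le1$ and the claim is clear. Otherwise, $\xi=-g\Tr v$ is a centered log-concave variable under $\pi$. Since $\xi=F(a)+b-F\ge-1$, we have $\E_\pi\xi_+=\E_\pi(-\xi)_+\le1$. Let $S(r)=\pi(\xi>r)$. By Lemma~\ref{lem:lc}, for $r,r'\ge0$,
\[
S(r+r')\le S(r)S(r')/S(0)\le\ee\,S(r)S(r').
\]
Let $\tau=(\xi-F(a))_+$. Because $F(a)\ge0$,
\[
\E_\pi\tau^2=2\int_0^\infty\!\!\int_0^\infty S(F(a)+r+r')\,dr\,dr'\le2\ee\,\E_\pi\tau\;\E_\pi\xi_+\le2\ee\,\E_\pi\tau.
\]
Where $\tau>0$, we have $b-\tau=F$. Elsewhere, $0\le b\le F$. Thus $0\le b-\tau\le1$, and
\[
\E_\pi b^2\le2\E_\pi(b-\tau)+2\E_\pi\tau^2\le4\ee J\le11J.
\]
This proves the lemma. \QED

\emph{Proof of Theorem~\ref{thm:bern}.} By induction, $\pi_t$ is log-concave and lies between positive constants that depend only on $t$, $\KK$, $\eta$ and $q$. Hence $\Sigma_t^{-1}$ and $\hat F_t$ are bounded, and the expectations below can be exchanged.

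Fix a round, drop its index, and take $g$, $b$ and $J$ from Lemma~\ref{lem:gap}. Let $h=\E_\pi[F\tilde v]$, whether or not $Q=1$. Since $\tilde v(a)=0$,
\begin{equation}\label{eq:b1}
\E_t\hat h=h,\qquad\E_t\norm{\hat h}^2\le2N,\qquad\eta\norm{\hat h}\le\tfrac18,\qquad\E_tF(\mu_t)=\E_\pi F-\tfrac12J.
\end{equation}
In particular, $\E_t\hat F(\mu)=F(\mu)$ for every $\mu\in\KK$. Centering the estimate gives
\[
\hat F-\E_\pi\hat F=r\Tr v+\frac Qq(b-J),\qquad r:=\hat h+\frac Qq(g-h).
\]

Let $\mathcal E=\{\norm v>1/(16\eta)\}$. Markov's inequality gives $\pi(\mathcal E)\le256\eta^2N$. The coordinates of $v$ are orthonormal in $L^2(\pi)$ and have mean zero, so $h-g=\E_\pi[(b-F\mathbf 1_{\mathcal E})v]$. By Bessel's inequality and Lemma~\ref{lem:gap},
\[
\norm{g-h}\le\sqrt{11J}+\sqrt{\pi(\mathcal E)}\le5.
\]
With~\eqref{eq:b1} and $\eta\le q/1100$, this implies
\begin{equation}\label{eq:b2}
\eta\norm r\le\frac14,\qquad\E_t\norm r^2\le4N+\frac{44J+1024\eta^2N}q.
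\end{equation}

The Cauchy--Schwarz inequality gives
\begin{align*}
\ln\E_\pi\ee^{-\eta(\hat F-\E_\pi\hat F)}&\le\tfrac12\ln\E_\pi\ee^{-2\eta r\Tr v}+\tfrac12\ln\E_\pi\ee^{-2\eta Q(b-J)/q}\\
&\le12\eta^2\norm r^2+11\eta^2QJ/q^2.
\end{align*}
For the first term we used~\eqref{eq:mgf} with $s=2\eta\norm r\le1/2$. For the second we used $b\ge0$, the inequality $\ee^{-s}\le1-s+s^2/2$ for $s\ge0$, and Lemma~\ref{lem:gap}. By~\eqref{eq:b2}, the conditional expectation of the right side is at most
\[
\eta^2\big(49N+539J/q\big)\le49\eta^2N+\eta J/2.
\]
Combining this with~\eqref{eq:b1}, we find that the Jensen gap cancels:
\begin{equation}\label{eq:b3}
\E_t\Big[-\frac1\eta\ln\E_\pi\ee^{-\eta\hat F}\Big]\ge\E_\pi F-\frac J2-49\eta N=\E_tF(\mu_t)-49\eta N.
\end{equation}

Fix $\mu^*\in\KK$ and let $A=(1-1/T)\mu^*+\KK/T$. Then $\pi_1(A)=T^{-N}$, and $F_t\le F_t(\mu^*)+1/T$ on $A$. Lemma~\ref{lem:ew}, inequality~\eqref{eq:b3} and the unbiasedness of $\hat F_t$ give
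\[
\E\sum_t\big(F_t(\mu_t)-F_t(\mu^*)\big)\le\frac{N\ln T}\eta+49\eta NT+1.
\]
Substituting the value of $\eta$ completes the proof. \QED

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}
\emph{Proof of Theorem~\ref{thm:lower}.} We use Assouad's method, as is usual for linear bandits~\cite{DHK,Sha}. Sparse gradients limit what a full round reveals, and a random offset limits what a bandit round reveals. Let
\[
\Gamma=\tfrac14\min\{1,L\},\qquad k=\min\{N,\lfloor(4\Gamma)^{-2}\rfloor\},\qquad\alpha=\Gamma/\sqrt k,
\]
so that $\min\{\Gamma\sqrt N,1/6\}\le k\alpha\le1/4$. For a small constant $c_1\le1/2$, set
\[
\varepsilon=c_1\min\big\{k\alpha,\ N/\sqrt T,\ \Gamma\sqrt{N/(qT)}\big\},\qquad\delta=\varepsilon/(k\alpha)\le1/2.
\]
Fix once and for all a Lipschitz function $\psi\ge0$ on $\R$, supported on $[1/4,3/4]$, with $\int\psi^2=1$.

For $\theta\in\{-1,1\}^N$, draw the losses independently across rounds as
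\[
F(\mu)=\zeta-\alpha\sum_{i\in S}\sigma_i\mu(i).
\]
Here $\zeta$ has density $\psi^2$, $S$ is a uniform $k$-subset of $\{1,\dots,N\}$, and $\sigma_i\in\{-1,1\}$ has mean $\delta\theta_i$, all independently. These losses are $L$-Lipschitz with values in $[0,1]$. Let $\theta^i$ be $\theta$ with entry $i$ flipped.

Consider a bandit round with decision $\mu$. Let $p_\theta$ be the density of $F(\mu)$, and let $p_{\theta,i}$ be its density given $i\in S$. Then $\sum_ip_{\theta,i}=Np_\theta$, and $p_{\theta^i}\ge p_\theta/3$. With $\psi_\pm(s)=\psi\big(s+\alpha\sum_{j\in S\setminus\{i\}}\sigma_j\mu(j)\pm\alpha\mu(i)\big)$, we have
\[
p_\theta-p_{\theta^i}=\frac{k\delta\theta_i}N\,\E[\psi_+^2-\psi_-^2\mid i\in S],\qquad p_{\theta,i}\ge\frac14\E[\psi_+^2+\psi_-^2\mid i\in S].
\]
Because $\psi$ is Lipschitz, $(\psi_+^2-\psi_-^2)^2\le C\alpha^2(\psi_+^2+\psi_-^2)$. Jensen's inequality then gives $(p_\theta-p_{\theta^i})^2\le C(\varepsilon/N)^2p_{\theta,i}$. Bounding relative entropy by the $\chi^2$-divergence,
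\[
\sum_i\KL(p_\theta\,\|\,p_{\theta^i})\le3\int_0^1\frac{\sum_i(p_\theta-p_{\theta^i})^2}{p_\theta}\le\frac{C\varepsilon^2}N.
\]
A full round reveals $\zeta$, $S$ and $(\sigma_i)_{i\in S}$. The corresponding sum of relative entropies is $k\delta\ln\frac{1+\delta}{1-\delta}\le3k\delta^2=3\varepsilon^2/\Gamma^2$.

Let $\mathbb P_\theta$ be the joint law of $(Q_t)_t$, the player's randomness and all observations. By the chain rule, for $c_1$ small enough,
\[
\frac1N\sum_i\KL(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})\le CT\varepsilon^2\Big(\frac1{N^2}+\frac q{N\Gamma^2}\Big)\le\frac12.
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^i}$ is at most $1/2$ on average over $i$. Let $\theta$ be uniform. Pairing $\theta$ with $\theta^i$ gives $\E[\theta\Tr\mu_t]\le N/2$ for every $t$. The expected regret against the decision $\theta$ is therefore
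\[
\frac\varepsilon N\sum_t\E[N-\theta\Tr\mu_t]\ge\frac{\varepsilon T}2\ge c\mathcal M,
\]
where the last step uses $qT\ge1$. Some realization of the losses has at least this expected regret. \QED

\emph{Proof of Corollary~\ref{cor}.} It remains to match each term of $\mathcal M$. The bound $BT$ is trivial, and Theorem~\ref{thm:bern} gives $CBN\sqrt T\ln T$. The other two bounds are standard in label efficient prediction~\cite{CLS}. Gradient descent on subgradients weighted by $Q_t/q$ has expected regret at most $2L\sqrt{NT/q}$, since the cube has diameter $2\sqrt N$. Finally, for $B=1$, play $\mu_t\sim\pi_t$ with $\hat F_t=Q_tF_t/q$. Lemma~\ref{lem:ew}, with the set $A$ of Appendix~\ref{app:bern}, bounds the expected regret by $(N\ln T)/\eta+\eta T/q+1$. For the best $\eta$, this is $2\sqrt{NT(\ln T)/q}+1$. \QED

\subsection{Proof of Theorem~\ref{thm:thresh}}\label{app:thresh}
In the \emph{Gaussian problem}, a convex function $f$ is fixed, the learner sees $f(\mu_t)$ plus independent standard Gaussian noise, and the regret is $W=\sum_t(f(\mu_t)-\min f)$. We use~\cite[Theorem 1]{ND} for the Euclidean norm, which gives the following. Let $d\ge4$ and $0<\kappa\le1/(3\sqrt d+1)$. For every learner on $\mathbb B^d\times[-3,3]^d$, there is a continuous convex $f$ with values in $[0,(3\sqrt d+1)\kappa]$ such that
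\[
\E W\ge c_0\min\big\{\kappa T,\ \sqrt{\kappa d}\,T^{3/4},\ d^{4/3}\sqrt T\big\},
\]
where $c_0\in(0,1]$ is an absolute constant.

Take $\kappa=d^{5/3}/\sqrt T$. Then $0\le f\le\Delta:=4d^{13/6}/\sqrt T$, and the lower bound is $r:=c_0d^{4/3}\sqrt T$. Set
\[
\delta=\frac r{6\Delta T}=\frac{c_0}{24d^{5/6}},\qquad\alpha=\frac{\Delta^2\sqrt T}\delta=\frac{384d^{31/6}}{c_0\sqrt T},\qquad M=2\sqrt{\ln T}.
\]
With suitable constants, the assumptions on $T$ and $q$ give $\Delta\le\alpha\le1$, $\alpha qT\le\delta$ and $1/T\le\delta$. In particular, $\kappa$ is admissible.

We concentrate $f$ in so few rounds that full feedback is unlikely to meet any of them. Let
\[
F_t=\xi_tf/\alpha+\zeta_t,
\]
where $\xi_t\sim\mathrm{Bernoulli}(\alpha)$ and $\zeta_t$ is a standard Gaussian clipped to $[-M,M]$, all independently. These losses are convex with values in $[-M,M+1]$.

Given an algorithm for Bernoulli feedback with losses in this range, we build a learner for the Gaussian problem. The learner draws the $Q_t$ itself and copies the algorithm's decisions. If $Q_t=0$, it passes on its own observation, clipped to $[-M,M+1]$. If $Q_t=1$, it passes on a constant function, equal to a fresh standard Gaussian clipped to $[-M,M]$. Let $f$ be the hard function for this learner.

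Consider a hybrid game in which the learner's observation is instead $\xi_tf(\mu_t)/\alpha$ plus standard Gaussian noise. The hybrid game can be coupled with the game against $(F_t)$ so that the decisions agree, unless a noise variable leaves $[-M,M]$ or $Q_t\xi_t=1$ in some round. These events have total probability at most $T\ee^{-M^2/2}+\alpha qT\le2\delta$.

Next we compare the hybrid game with the Gaussian problem. Given $\mu_t$, the hybrid observation has the extra shift $\Xi=(\xi_t/\alpha-1)f(\mu_t)$. It satisfies $\E\,\Xi=0$, $|\Xi|\le1$ and $\E\,\Xi^2\le\Delta^2/\alpha$. If $\Xi'$ is an independent copy, the $\chi^2$-divergence of the hybrid observation from the Gaussian one equals
\[
\E\,\ee^{\Xi\Xi'}-1\le\E[(\Xi\Xi')^2]\le\Delta^4/\alpha^2=\delta^2/T.
\]
By the chain rule and Pinsker's inequality, the laws of the decisions in these two games are within $\delta$ in total variation.

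Since $0\le W\le\Delta T$, the original algorithm has $\E W\ge r-3\delta\Delta T=r/2$ against $(F_t)$. The pair $(\xi_t,\zeta_t)$ is independent of $\mu_t$, so $\E W$ is its expected regret against a minimizer of $f$. Fixing a realization of the losses and mapping $[-M,M+1]$ affinely onto $[0,B]$ proves the theorem. \QED

\end{document}
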